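# When does asynchronous Markov Chain Monte Carlo inherit convergence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several workers run a Markov Chain Monte Carlo (MCMC) method without synchronization, the order of their updates is outside the user's control. One would like every convergent sampler to remain convergent as long as no worker stops. We prove this for Gibbs and Metropolis-within-Gibbs samplers on any target with a density, assuming no bound on relative speeds, no spectral gap, and no positivity or smoothness of the density. For Gibbs samplers with a fixed number of workers, we bound the number of asynchronous rounds by a polynomial in the synchronous relaxation time and the $L^2$ norm of the density. For arbitrary targets, the answer depends on the number of workers. Gibbs samplers with at most four workers inherit both convergence and spectral gap. With five workers, a uniformly ergodic Gibbs sampler can fail to converge.

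## 1 Introduction

Posterior distributions are commonly sampled by splitting the parameter into blocks and giving each block its own update. On a parallel machine, different workers own different blocks. If they never synchronize, some may update arbitrarily many times while others are descheduled. The usual requirement for asynchronous iterations is only *fairness*: every worker updates infinitely often [6].

Terenin and Xing [20], building on [19], propose that asynchronous MCMC inherits convergence from synchronous MCMC because no update increases the distance to the target. They prove this when all threads apply the same kernel, write the whole state, and have bounded delays. They name whole-state reads and writes as a main limitation. With partial writes, no single worker converges to the target, and monotonicity no longer settles the question, even if every update is exact.

Geman and Geman [7] proved convergence under every fair schedule for positive targets on finite spaces. On general spaces, Gibbs updates are orthogonal projections, and the question is a case of the Amemiya–Ando problem. Products of finitely many projections converge weakly [1]. They converge in norm if every projection recurs within a bounded time [18], or if every subfamily has a spectral gap [2]. In general they can diverge [15, 12], even for conditional expectations [10]. Kopecká [11] showed that a spectral gap for the whole family suffices for four projections but not for five. In finite dimension there is a dimension-dependent bound on how far such products can drift [9]. Recent MCMC theory compares random and systematic scans [3, 13], but does not treat arbitrary fair schedules.

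Here we prove that inheritance holds for targets with a density (Theorem 5). For Gibbs samplers, we give a rate that requires no information about subsets of workers (Theorem 6). We then find the exact number of workers at which inheritance fails for arbitrary targets (Theorems 7 and 8).

Throughout, timing is independent of the sampled values, and conflicting writes are excluded. Allowing such writes causes bias or divergence for a different reason [4, 8], and we make no claim about the stale-proposal rule in [20, Algorithm 6]. Unlike in [5], the workers do not wait in order to reproduce a prescribed update order.

## 2 Asynchronous MCMC with partial writes

We first fix the synchronous algorithm that serves as the benchmark.

**Definition 1.** Let $\pi$ be a probability measure on a standard Borel space $\Omega$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Worker $i\in[m]$ has a $\pi$-invariant Markov kernel $P_i$ with at least one of the following properties.

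1. $P_i$ is *positive*, meaning self-adjoint and positive semidefinite on $L^2(\pi)$.
2. $P_i(x,\{x\})>0$ for $\pi$-almost every $x$.

The *random scan over* $J\subseteq[m]$ is $\bar P_J=|J|^{-1}\sum_{i\in J}P_i$. The *random scan* is $\bar P=\bar P_{[m]}$.

A *Gibbs kernel* resamples the state from $\pi$ given some statistic. It is an orthogonal projection, so it is positive. The second property covers Metropolis–Hastings steps that can reject, and any invariant kernel made lazy, reversible or not. Some such condition is needed: a worker that flips a bit deterministically achieves nothing if it is always scheduled twice in a row.

**Algorithm 2.** Each worker $i$ repeats the following at its own pace.

1. Read from the server the coordinates on which $P_i$ depends, including its own block.
2. Draw a new value of its block using $P_i$, and send it even if it is unchanged.
3. The server commits the value, unless another commit has addressed one of the coordinates read since step 1.

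The *schedule* $i_1,i_2,\dots$ lists the workers in order of their commits. Shared memory with locks gives the same model. We condition on the schedule, and call it *fair* if every worker appears infinitely often.

For a word $w=i_1\cdots i_k$, put $P_w=P_{i_1}\cdots P_{i_k}$. Starting from $\mu$, the law after $k$ commits is $\mu_k=\mu P_w$. A *round* is a word of any length containing every worker. Let $W_r$ be the set of concatenations of $r$ rounds. We are interested in the property

$$\lim_{r\to\infty}\ \sup_{w\in W_r}\|\mu P_w-\pi\|_{\rm TV}=0\qquad\text{for every }\mu\ll\pi, \tag{1}$$

which implies convergence under every fair schedule.

**Result 3.** Under every schedule, $\|\mu_k-\pi\|_{\rm TV}$ is nonincreasing.

*Proof.* Markov kernels contract total variation. See [14, Proposition 13.3.2]. ∎

### 2.1 Asynchronous MCMC for targets with a density

Suppose that $\Omega$ is a finite product of standard Borel spaces, and that $\pi$ has a density $\rho$ with respect to a product $\lambda$ of $\sigma$-finite measures. Write $\lambda_B$ for the product over the coordinates in $B$.

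**Definition 4.** $P_i$ is a *block update* of $B_i$ if it changes only the coordinates in $B_i$ and dominates a kernel

$$Q_i(x,dy)=q_i(x,y_{B_i})\,\lambda_{B_i}(dy_{B_i})\,\delta_{x_{B_i^c}}(dy_{B_i^c}),$$

where $q_i\ge0$ is measurable and $Q_i(x,\Omega)>0$ for $\pi$-almost every $x$.

For a Gibbs step, $q_i$ is the full conditional density. For a Metropolis–Hastings step, it is the proposal density times the acceptance probability. Blocks may overlap.

**Theorem 5.** *Let $P_1,\dots,P_m$ be block updates whose blocks cover all coordinates. Assume that the only functions in $L^2(\pi)$ fixed by every $P_i$ are the constants. Then (1) holds. Moreover, every fair schedule converges to $\pi$ in total variation from $\pi$-almost every starting point.*

*Proof.* Appendix A. We induct over subsets of workers, as in Bauschke [2]. Markov kernels preserve bounded functions, so his spectral gaps can be replaced by weak Poincaré inequalities [17]. A density provides these for every subset. ∎

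The assumption on fixed functions is necessary, because the expectation of a fixed function never changes. So if the random scan, or any one schedule, converges from every $\mu\ll\pi$, then every fair schedule does.

Theorem 5 gives no rate. The difficulty is that a subset of workers may mix arbitrarily slowly even when the full sampler is fast. For Gibbs samplers, the next theorem shows that such bottlenecks can be ignored.

**Theorem 6.** *Let $\Omega=\Omega_1\times\dots\times\Omega_m$, let $\lambda$ be a product of probability measures, and let worker $i$ resample $x_i$ from its full conditional. Suppose that $K=\int\rho^2\,d\lambda$ is finite and that the random scan has spectral gap $\gamma>0$. There is a constant $c(m)$, depending only on $m$, such that for all $\varepsilon\in(0,1)$ and $\mu\ll\pi$,*

$$\sup_{w\in W_r}\|\mu P_w-\pi\|_{\rm TV}\le\varepsilon\,\Big\|\frac{d\mu}{d\pi}\Big\|\qquad\text{whenever}\qquad r\ge\Big(\frac{2K}{\gamma\varepsilon}\Big)^{c(m)}.$$

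*Proof.* Appendix B. We show that the stationary chain cannot reliably avoid a moving set that sweeps out a large region. Applied to level sets, this bounds the change of a test function at a fixed point by the oscillation of a martingale. ∎

Our exponent $c(m)$ grows exponentially in $m$, and we do not claim that it is optimal. Polynomial dependence on $K$ is unavoidable, by Theorem 8(b).

### 2.2 Asynchronous MCMC for arbitrary targets

Targets on function spaces, or with exact constraints, need not have a density with respect to a product measure. We now drop all structure on $\Omega$.

**Theorem 7.** *Suppose that the random scan converges to $\pi$ in total variation from $\pi$-almost every point. Then (1) holds in each of the following cases.*

*(a) For every nonempty $J$, the random scan over $J$ converges in total variation, to some limit, from $\pi$-almost every point.*

*(b) There are at most three workers, and their kernels are positive.*

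*(c) There are at most four workers, and their kernels are Gibbs kernels.*

*In case (c), if the random scan has spectral gap $\gamma$, every round $w$ satisfies $\operatorname{Var}_\pi(P_wf)\le(1+\gamma/3)^{-1}\operatorname{Var}_\pi(f)$.*

*Proof.* Appendix C. Every round contains a shortest subword that is a round, and the interior of that subword involves only $m-2$ workers. ∎

Both bounds on the number of workers are sharp.

**Theorem 8.** *There are absolute constants $C,c>0$ for which the examples below exist. In each, $\Omega$ is a product of five factors, worker $i$ resamples the $i$th factor from its full conditional, and $\mu\le2\pi$. For every $x$ in a set of full measure that the sampler never leaves,*

$$\|\bar P^k(x,\cdot)-\pi\|_{\rm TV}\le Ce^{-ck}. \tag{2}$$

*(a) The factors are 8-dimensional tori, and some fair schedule has $\|\mu_k-\pi\|_{\rm TV}\ge1/3$ for all $k$.*

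*(b) Given $r\ge 1$, the space $\Omega$ has at most $Cr^{400}$ points, and some $w\in W_r$ has $\|\mu P_w-\pi\|_{\rm TV}\ge1/3$.*

*There are also four positive kernels that satisfy (2) and fail to converge as in (a).*

*Proof.* Appendix D. Two workers erase complementary parts of a hidden state. The other three move one bit out of the way before each erasure. ∎

With uniform $\lambda$, example (b) has $K\le Cr^{400}$ and $\gamma$ bounded below. For five workers and fixed small $\gamma$ and $\varepsilon$, the worst-case number of rounds is therefore $K^{\Theta(1)}$. For four workers it does not depend on $K$.

The threshold between four and five was found for Hilbert space projections by Kopecká [11]. Theorem 7(c) removes her spectral gap assumption in the Markov setting. Theorem 8 realizes the failure in a uniformly ergodic Gibbs sampler with disjoint blocks. Thus the inheritance principle of [20] is false for arbitrary targets, and true for targets with a density.

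## Appendix A: proof of Theorem 5

Steps 1 and 2 use only Definition 1. Define the *loss* of a word by $D_w(f)=\|f\|^2-\|P_wf\|^2\ge0$. It is additive:

$$D_{uv}(f)=D_v(f)+D_u(P_vf).$$

Let $\Pi_J$ be the orthogonal projection onto the functions fixed by all $P_i$, $i\in J$. A contraction and its adjoint have the same fixed vectors, so $\Pi_JP_i=P_i\Pi_J=\Pi_J$ for $i\in J$.

Below, $(f_n)$ denotes an arbitrary sequence with $|f_n|\le1$.

- $J$ is *regular* if $\|f_n-P_if_n\|\to0$ for all $i\in J$ implies $\|f_n-\Pi_Jf_n\|\to0$.
- $J$ is *tame* if, for any words $w_n$ over $J$, $D_{w_n}(f_n)\to0$ implies $\|f_n-P_{w_n}f_n\|\to0$. The empty set is tame.

In proving such implications, we may pass to subsequences.

**Step 1: single updates.** We claim that

$$D_i(f_n)\to0\quad\Longrightarrow\quad\|f_n-P_if_n\|\to0. \tag{3}$$

For positive kernels, this follows from $(1-t)^2\le1-t^2$ on $[0,1]$. Otherwise,

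$$D_i(f)=\iint\big(f(y)-P_if(x)\big)^2P_i(x,dy)\,\pi(dx)\ge\int P_i(x,\{x\})\,(f-P_if)^2(x)\,\pi(dx).$$

So $f_n-P_if_n\to0$ in measure, and hence in $L^2$ by boundedness.

**Step 2: rounds.**

**Lemma 9.** *Let $J$ be regular, and let every subset of $J$ with $|J|-2$ elements be tame. If each $w_n$ uses exactly the letters of $J$ and $D_{w_n}(f_n)\to0$, then $\|f_n-\Pi_Jf_n\|\to0$.*

*Proof.* If $|J|=1$, use (3). Otherwise write $w_n=u'_n\,a\,v_n\,b\,u_n$, where $av_nb$ is a shortest contiguous subword containing all of $J$. By minimality, $a\ne b$, and neither occurs in $v_n$. Pass to a subsequence on which $a$ and $b$ are constant, and put $g_n=P_{u_n}f_n$.

By additivity, the loss along every segment of $w_n$ tends to zero. Hence $\|P_bg_n-g_n\|\to0$ by (3).

Each other letter $i\in J$ is applied at some point to $h_n=P_{v'_n}P_bg_n$, where $v'_n$ is a suffix of $v_n$. Tameness of $J\setminus\{a,b\}$ gives $\|h_n-g_n\|\to0$, and (3) gives $\|P_ih_n-h_n\|\to0$. Thus $\|P_ig_n-g_n\|\to0$ for all $i\in J$. Since $\Pi_Jg_n=\Pi_Jf_n$, regularity gives

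$$\|f_n-\Pi_Jf_n\|^2=D_{u_n}(f_n)+\|g_n-\Pi_Jg_n\|^2\to0. \qquad∎$$

If all nonempty sets are regular, then all sets are tame, by induction on size. Indeed, given nonempty words $w_n$, pass to a subsequence using one set $J$ of letters. Then apply Lemma 9 and the bound $\|f-P_{w_n}f\|\le2\|f-\Pi_Jf\|$.

**Lemma 10.** *If the hypotheses of Lemma 9 hold for $J=[m]$, and only constants are fixed by all $P_i$, then (1) holds.*

*Proof.* Given $\varepsilon>0$, Lemma 9 provides $\delta>0$ such that $D_w(f)\ge\delta$ for every round $w$ and every $|f|\le1$ with $\|f-\pi f\|\ge\varepsilon$. The total loss is at most one. The kernels preserve the bound $|f|\le1$ and do not increase $\|f-\pi f\|$. Therefore $\|P_wf-\pi f\|<\varepsilon$ for all $|f|\le1$ and $w\in W_r$, once $r>1/\delta$.

If $h=d\mu/d\pi$, then for every $M>0$,

$$|\mu P_wf-\pi f|\le M\varepsilon+2\int(h-M)_+\,d\pi.$$

Choose $M$ large and then $\varepsilon$ small. ∎

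**Step 3: absolute continuity.** The underlying observation, that moving every coordinate produces a density, is standard [16]. For a set $A$ of coordinates, let $G_A(x,\cdot)=\pi(\cdot\mid x_{A^c})$. Let $Q_w$ be the product $P_w$ with the first occurrence of each $P_i$ replaced by $Q_i$. If $A$ is the union of the blocks used by $w$, we claim that

$$0\ne Q_w(x,\cdot)\ll G_A(x,\cdot)\qquad\text{for $\pi$-almost every }x. \tag{4}$$

Since $\pi Q_w\le\pi$, any given $\pi$-null set is $Q_w(x,\cdot)$-null for almost every $x$. We induct on the length of $w$, the empty word being trivial.

Appending a repeated letter $i$ preserves (4). Indeed, $P_i$ preserves $\pi$ and $x_{A^c}$, so it preserves $G_A(x,\cdot)$ for almost every $x$.

Appending a new letter $i$ gives a nonzero measure, because $Q_i1>0$ almost everywhere. By Fubini's theorem, this measure is absolutely continuous with respect to $\lambda_{A\cup B_i}$ on the fiber through $x$. For almost every $x$ it gives no mass to $\{\rho=0\}$. This proves (4).

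**Step 4: every $J$ is regular.** Suppose that $\|f_n-P_if_n\|\to0$ for all $i\in J$, and put $A=\bigcup_{i\in J}B_i$. If $X\sim\pi$ and $Y\sim P_i(X,\cdot)$, then

$$\mathbb E\big(f_n(Y)-f_n(X)\big)^2=2\langle f_n,f_n-P_if_n\rangle\to0.$$

Pass to a subsequence along which $f_n(Y)-f_n(X)\to0$ almost surely, for each $i\in J$. Define a measurable equivalence relation by

$$x\sim y\iff x_{A^c}=y_{A^c}\ \text{ and }\ f_n(x)-f_n(y)\to0.$$

A stationary chain using workers from $J$ almost surely stays in its class. Applying (4) to a word with letter set $J$, we find that the class $[x]$ satisfies $G_A(x,[x])>0$ for almost every $x$.

Let $g_n(x)$ be the average of $f_n$ over $[x]$ under $G_A(x,\cdot)$, or zero if the class is null. Then $g_n$ is measurable and constant on classes, so it is fixed by each $P_i$, $i\in J$. Dominated convergence within a class gives $g_n(x)-f_n(x)\to0$ almost everywhere. Hence

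$$\|f_n-\Pi_Jf_n\|\le\|f_n-g_n\|\to0.$$

Step 2 now gives (1).

**Step 5: starting from a point.** Cut a fair schedule into rounds $w_1,w_2,\dots$. Define the nonnegative kernels

$$U_r=(P_{w_1}-Q_{w_1})\cdots(P_{w_r}-Q_{w_r}),\qquad a_r=\pi U_r1.$$

Let $\phi(a)$ be the infimum of $\nu Q_i1$ over $i\in[m]$ and measures $\nu\le\pi$ of mass at least $a$. This function is nondecreasing. It is positive for $a>0$, since $Q_i1>0$ almost everywhere.

All the kernels involved preserve the relation $\nu\le\pi$, and $Q_{w_{r+1}}$ has exactly $m$ factors $Q_i$. So $a_r-a_{r+1}\ge\phi^{\circ m}(a_r)$. Therefore $a_r\to0$, and $U_r1(x)\downarrow0$ for almost every $x$.

By (4), for almost every $x$ the measure

$$(P_{w_1\cdots w_r}-U_r)(x,\cdot)=\sum_{l=1}^rU_{l-1}Q_{w_l}P_{w_{l+1}\cdots w_r}(x,\cdot)$$

is absolutely continuous with respect to $\pi$. Apply (1) to it, using the rest of the schedule. This gives $\limsup_k\|P_{i_1\cdots i_k}(x,\cdot)-\pi\|_{\rm TV}\le U_r1(x)$ for every $r$. ∎

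## Appendix B: proof of Theorem 6

For $A\subseteq[m]$, put $\rho^A=\int\rho\,d\lambda_A$, with $\rho^\emptyset=\rho$. The kernel $G_A$ resamples $x_A$ with density $\rho/\rho^A$, or from $\lambda_A$ where $\rho^A\notin(0,\infty)$. Thus $P_i=G_{\{i\}}$. The set $\Omega_+$ on which every $\rho^A$ is positive and finite has full $\pi$-measure.

Fix $\eta\in(0,1)$, and set

$$\Lambda=K^2\Big(\frac{16m2^m}{\eta}\Big)^4,\qquad C_0=C_1=1,\qquad C_{j+1}=\Lambda C_j^5\ \ (j\ge1),\qquad C_*=2^{m+3}C_m.$$

**Lemma 11.** *There is a set $\Omega'$ with $\pi(\Omega')\ge1-\eta$ and the following property. For every $x\in\Omega'$ and every schedule, the chain started at $x$ has an event $\mathcal E$ of probability at least $3/4$ such that, for all $t$,*

$$\mathbb P_x(X_t\in\cdot\,,\ \mathcal E)\le C_m\,G_{A_t}(x,\cdot),\qquad A_t=\{i_1,\dots,i_t\}.$$

*Proof.* For nonempty $A$ and $i\notin A$, define

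$$R_{A,i}=\frac{\rho\,\rho^{A\cup\{i\}}}{\rho^A\,\rho^{\{i\}}}$$

on $\Omega_+$, and $R_{A,i}=\infty$ elsewhere. Multiplying densities shows that, for $x\in\Omega_+$,

$$\int G_A(x,dz)\,\mathbf 1\{R_{A,i}(z)\le u\}\,P_i(z,\cdot)\le u\,G_{A\cup\{i\}}(x,\cdot). \tag{5}$$

For every $B$, Jensen's inequality gives $\int\rho^B\,d\pi=\int(\rho^B)^2\,d\lambda\le K$. Hence $\pi(\rho^B>K/\tau)\le\tau$. Also $\pi(\rho^B<\tau)\le\tau$. Applying these to the four factors of $R_{A,i}$ gives

$$\pi(R_{A,i}>u)\le4K^{1/2}u^{-1/4}. \tag{6}$$

Put $u_j=\Lambda C_j^4$. Call a step *bad* if it is the first update by some worker $i$, the set $A$ of workers that have already updated is nonempty, and the current state has $R_{A,i}>u_{|A|}$.

Updates by workers in $A$ preserve $G_A(x,\cdot)$. By (5) and induction, the law of $X_t$ on the event of no bad step so far is therefore at most $C_{|A_t|}G_{A_t}(x,\cdot)$. So the probability of ever taking a bad step is at most

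$$b(x)=\sum_{A\ne\emptyset}\ \sum_{i\notin A}C_{|A|}\,G_A\big(x,\{R_{A,i}>u_{|A|}\}\big).$$

This bound does not depend on the schedule. There are at most $m2^m$ terms, so (6) gives $\int b\,d\pi\le\eta/4$. Take $\Omega'=\Omega_+\cap\{b\le1/4\}$, and let $\mathcal E$ be the event of no bad step. ∎

**Lemma 12.** *For the stationary chain under any schedule, and any measurable sets $S_1,\dots,S_T$,*

$$\pi\Big(\bigcup_tS_t\Big)\le\eta+C_*\,\mathbb P(X_t\in S_t\text{ for some }t).$$

*Proof.* Shrink the sets to make them disjoint and contained in $\Omega'$. Their union $S$ loses measure at most $\eta$.

Let $N_s=\#\{t\ge s:X_t\in S_t\}$. Apply Lemma 11 to the schedule after time $s$. For $x\in\Omega'$, disjointness gives

$$\mathbb E[N_s\mathbf 1_{\mathcal E}\mid X_s=x]\le C_m\sum_{A\subseteq[m]}\sum_tG_A(x,S_t)\le2^mC_m.$$

By Markov's inequality, $\mathbb P(N_s\le C_*/2\mid X_s=x)\ge1/2$.

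On any path, at most $C_*/2$ times $s$ satisfy both $X_s\in S_s$ and $N_s\le C_*/2$, since these are the last visits. Therefore

$$\tfrac12\pi(S)\le\sum_s\mathbb P(X_s\in S_s,\ N_s\le C_*/2)\le\tfrac12C_*\,\mathbb P(X_t\in S_t\text{ for some }t). \qquad∎$$

Now fix $|f|\le1$ and a round $w=i_1\cdots i_T$. Put $f_t=P_{i_{t+1}}\cdots P_{i_T}f$. For the stationary chain, $M_t=f_t(X_t)$ is a martingale with $\mathbb E(M_T-M_0)^2=D_w(f)$. The function $f_{t-1}$ does not depend on coordinate $i_t$, so

$$M_{t-1}=f_{t-1}(X_t).$$

For $\theta\in[-1,1]$, let $S_t$ be the set of $x$ at which exactly one of $f_{t-1}(x)$ and $f_t(x)$ exceeds $\theta$. Then $x\in\bigcup_tS_t$ exactly when the sequence $f_t(x)$ crosses $\theta$. Likewise, $X_t\in S_t$ for some $t$ exactly when the martingale crosses $\theta$.

Integrate Lemma 12 over $\theta$, and write $\operatorname{osc}$ for maximum minus minimum over $t$. Doob's inequality gives

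$$\int\operatorname{osc}f_t(x)\,\pi(dx)\le2\eta+C_*\,\mathbb E\operatorname{osc}M_t\le2\eta+4C_*\sqrt{D_w(f)}.$$

For each $i$, some $f_t$ lies in the range of the projection $P_i$. Since $f=f_T$, it follows that

$$\|f-P_if\|^2\le\|f_T-f_t\|^2\le2\int\operatorname{osc}f_t\,d\pi.$$

Consequently,

$$\gamma\operatorname{Var}_\pi(f)\le\frac1m\sum_i\|f-P_if\|^2\le4\eta+8C_*\sqrt{D_w(f)}.$$

Take $\eta=\gamma\varepsilon^2/8$. While the variance is at least $\varepsilon^2$, each round loses at least $(\gamma\varepsilon^2/(16C_*))^2$. The total loss is at most one. So $\|P_wf-\pi f\|\le\varepsilon$ for all $|f|\le1$ and $w\in W_r$, once $r>(16C_*/(\gamma\varepsilon^2))^2$.

Since $C_m=\Lambda^{(5^{m-1}-1)/4}$, $K\ge1$ and $\gamma\le1$, this threshold is less than $(2K/(\gamma\varepsilon))^{c(m)}$ for a suitable $c(m)$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix C: proof of Theorem 7

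Suppose that $\bar P_J^k(x,\cdot)\to L(x,\cdot)$ in total variation for almost every $x$. By dominated convergence,

$$\beta_k=\sup_{|f|\le1}\|\bar P_J^kf-Lf\|\to0.$$

The function $Lf$ is fixed by $\bar P_J$. By strict convexity of the norm, it is fixed by each $P_i$, $i\in J$. Hence, for $|f|\le1$,

$$\|f-\Pi_Jf\|\le\|f-Lf\|\le k\|f-\bar P_Jf\|+\beta_k,$$

so $J$ is regular.

In particular, $[m]$ is regular. Also $\bar P^kf\to\pi f$ for bounded $f$, and hence for all $f\in L^2(\pi)$, so only constants are fixed. By Lemma 10, it remains to check that sets of $m-2$ workers are tame.

In case (a), all nonempty sets are regular, so all sets are tame.

In case (b), powers of a positive kernel are positive. Thus $\|f-P_i^kf\|^2\le\|f\|^2-\|P_i^kf\|^2$, and single workers are tame.

In case (c), consider a product of two orthogonal projections $P,Q$ in which $P$ is applied first. It equals $(PQP)^kP$ or $Q(PQP)^kP$, a product of at most three positive contractions. The preceding bound and the Cauchy–Schwarz inequality give

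$$\|f-P_vf\|^2\le3D_v(f) \tag{7}$$

for every word $v$ over two letters. So pairs of workers are tame.

For the rate, the case $m=1$ is trivial. Otherwise, write a round as $w=u'avbu$ as in Lemma 9. Put $g=P_bP_uf$ and $D=D_w(f)$, so that $P_bg=g$.

Each $i\ne b$ is applied to some $h=P_{v'}g$, where $v'$ is a suffix of $v$. By (7),

$$\|g-P_ig\|\le\|g-P_ih\|\le\sqrt{3D_{v'}(g)}+\sqrt{D_i(h)}\le2\sqrt D.$$

Therefore

$$\gamma\operatorname{Var}_\pi(P_wf)\le\gamma\operatorname{Var}_\pi(g)\le\frac{4(m-1)}{m}D\le3D.$$

Substituting $D=\operatorname{Var}_\pi(f)-\operatorname{Var}_\pi(P_wf)$ gives the claim. ∎

## Appendix D: proof of Theorem 8

Step 1 is a counter-current heat exchanger. The use of heat exchange to study products of conditional expectations is due to Komisarski [10]. Step 2 is a probabilistic form of the separation of time scales in [15, 12]. Steps 3 and 4 use additive secret sharing to obtain disjoint blocks while keeping uniform ergodicity.

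**Step 1: swapping two bits.** Let $(\xi,a,\xi')$ be uniform on $\{0,1\}\times[L]\times\{0,1\}$. For $(u,v)\in[L]^2$, let $E_{u,v}$ resample uniformly within the pair $\{(1,u,0),(0,v,1)\}$ and fix all other points. List these Gibbs kernels lexicographically as $E_1,\dots,E_M$, where $M=L^2$. We claim that applying them in order swaps $\xi$ and $\xi'$, except with probability at most $L^{-1/2}$.

If $\xi=\xi'$, nothing moves. The state $(1,u,0)$ is first affected by $E_{u,1}$. After being affected by $E_{u,v}$, a state is next affected by $E_{u,v+1}$ or by $E_{u+1,v}$, with equal probability. It thus performs a directed random walk until it leaves $[L]^2$.

Let $Z$ count the steps in the first coordinate before the $L$th step in the second, for the walk continued indefinitely. Then $Z$ has mean $L$ and variance $2L$, and the swap fails exactly when $u+Z\le L$. Averaging over $u$, the failure probability is $\mathbb E(L-Z)_+/L\le L^{-1/2}$. The states $(0,v,1)$ are symmetric.

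**Step 2: hiding a bit from five Gibbs kernels.** Put $\delta_k=2^{-k}/100$, $L_k=\delta_k^{-2}$ and $M_k=L_k^2$. The state $\omega$, with law $\nu$, consists of the following independent variables for $k\ge1$:

- a fair bit $\xi_k$ and a uniform $a_k\in[L_k]$;
- a *selector* $s_k\in[M_k]$, with $\mathbb P(s_k=j)=\alpha_{k,j}$;
- a *trigger* $c_k\in\{0,\dots,M_k\}$, with $\mathbb P(c_k\ge j)=\beta_{k,j}$ for $j\ge1$.

We choose the parameters in two passes. Suppress $k$, and put $\delta'=\delta_k/M_k$. First choose $\alpha_j>0$ and integers $N_j$ with

$$(1-\alpha_j)^{N_j}\le\delta',\qquad N_j\sum_{l<j}\alpha_l\le\delta'. \tag{8}$$

For instance, take $\alpha_j$ proportional to $B^j$ with $B$ large, and $N_j=\lceil\log(1/\delta')/\alpha_j\rceil$. Put $N(k)=\sum_jN_j$.

Having done this for every $k$, choose $\beta_1>0$ with $\beta_1\le\delta_l/N(l)$ for each neighboring index $l=k\pm1\ge1$. Then choose integers $t_j$ and numbers $0<\beta_{j+1}<\beta_j$, successively, with

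$$(1-\beta_j)^{t_j}\le\delta',\qquad N_jt_j\beta_{j+1}\le\delta'\quad(\text{the latter for }j<M_k). \tag{9}$$

Let $Y_k$ apply $E_{s_k}$ to $(\xi_k,a_k,\xi_{k+1})$ if $c_k\ge s_k$, in which case we say that it *fires*. Otherwise it does nothing. Define five kernels.

- $H_1$ applies $Y_k$ for all odd $k$, and redraws $s_k$ for all even $k$.
- $H_2$ applies $Y_k$ for all even $k$, and redraws $s_k$ for all odd $k$.
- $H_3$ redraws all triggers.
- $H_4$ redraws everything except the bits $\xi_k$ with $k$ odd.
- $H_5$ redraws everything except the bits $\xi_k$ with $k$ even.

Each $H_i$ is a product of Gibbs kernels on disjoint independent groups of variables. It therefore resamples $\omega$ from $\nu$ given a statistic $g_i(\omega)$. The statistics $g_1$ and $g_3$ together determine $\omega$. The product $H_4H_5$ gives an independent draw from $\nu$.

For odd $k$, define the word

$$v_k=\prod_{j=1}^{M_k}\big(2\,(3\,1)^{t_j}\big)^{N_j}.$$

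For even $k$, exchange the letters 1 and 2.

Run $v_k$ from $\nu$. The selectors and triggers evolve autonomously, independently of the initial triple $(\xi_k,a_k,\xi_{k+1})$. Only $Y_{k-1}$, $Y_k$ and $Y_{k+1}$ can alter this triple. Each neighbor is applied $N(k)$ times, so the probability that either fires is at most $2\delta_k$.

By (8) and (9), each of the following statements about the $j$th factor of $v_k$ fails with probability at most $\delta'$.

1. No selector drawn for stage $k$ is below $j$.
2. Some such selector equals $j$.
3. If so, $Y_k$ fires during the $t_j$ attempts following the first one.
4. $Y_k$ never fires with a selector above $j$.

When all of these hold for all $j$, and neither neighbor fires, the triple undergoes exactly $E_1,\dots,E_{M_k}$, because each $E_j$ is idempotent. By Step 1, $v_k$ swaps $\xi_k$ and $\xi_{k+1}$ except with probability at most $7\delta_k$.

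Use the fair schedule

$$v_1\,5\,v_2\,4\,v_3\,5\,v_4\,4\cdots.$$

The letter after $v_k$ preserves $\xi_{k+1}$. So, in stationarity, the value of $\xi_{k+1}$ after $v_k$ equals the initial $\xi_1$, except with probability at most $7\sum_l\delta_l=0.07$.

Starting from $\nu(\cdot\mid\xi_1=1)$, this bit therefore equals one with probability at least $0.86$. The total variation distance from $\nu$ is then at least $0.36$. By Result 3, this bound holds at all times.

The same argument applies to the four positive kernels $H_3H_1H_3$, $H_3H_2H_3$, $H_4$, $H_5$, with the letter 3 deleted from the schedule. Their random scan satisfies (2), because $H_4H_5$ samples exactly. This proves the last assertion of the theorem.

**Step 3: making the blocks disjoint.** Let $\mathbb F=\mathbb R/\mathbb Z$, and encode each $g_i$ injectively and measurably in $\mathbb F$. Identifying $\mathbb F$ with $[0,1)$, put $\psi(e)=(e,e^2)\in\mathbb F^2$.

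Draw $\omega\sim\nu$ and independent uniform $e_1,\dots,e_5\in\mathbb F$. For each $i$, independently draw four *shares* $y_{ji}\in\mathbb F^2$, $j\ne i$, uniformly subject to

$$\sum_{j\ne i}y_{ji}=\psi(e_i)+(0,g_i(\omega)). \tag{10}$$

Worker $j$ owns $x_j=(y_{ji})_{i\ne j}\in\mathbb F^8$. Let $\pi$ be the law of $x=(x_1,\dots,x_5)$, and let $\Omega_0$ be the set of $x$ satisfying (10) for some $(\omega,e)$. On $\Omega_0$, the state $x$ determines $(\omega,e)$.

The blocks other than $x_j$ contain all four shares with second index $j$, which reveal $e_j$ and $g_j(\omega)$. They contain only three shares with each other second index, and these are independent uniform variables that reveal nothing.

The Gibbs update of $x_j$ therefore applies $H_j$ to $\omega$, redraws $e_i$ for all $i\ne j$, and solves (10) for $x_j$. It preserves $\Omega_0$. With $\mu=\pi(\cdot\mid\xi_1=1)$, Step 2 gives the failure of convergence in (a).

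**Step 4: uniform ergodicity.** Let $\sigma$ be the law of $\psi(e)$. There are $n$ and $\kappa>0$ such that

$$\sigma^{*n}\ge\kappa\,\mathrm{Unif}(\mathbb F^2). \tag{11}$$

Indeed, $\sigma^{*2}$ has a density, because $(e,e')\mapsto\psi(e)+\psi(e')$ has nonzero Jacobian almost everywhere. So $\sigma^{*4}$ dominates a nonzero, nonnegative continuous function. On a torus, some convolution power of such a function is everywhere positive.

Run the word $(1\,2\,3\,4\,5)^n$ from any $x\in\Omega_0$. The final $\omega$ has law $\nu$. Condition on the trajectory of $\omega$, and fix $i$. The workers $j_1,\dots,j_4$ other than $i$ act cyclically, each drawing a fresh $e_i$. The last draw is the final, uniform value of $e_i$. Each earlier draw $e$ contributes $\psi(e)$ to the share of the worker who made it, and $-\psi(e)$ to the share of the next worker.

For each of the pairs $(j_1,j_2)$, $(j_2,j_3)$ and $(j_3,j_4)$, the total transferred in this way has law $\sigma^{*n}$. If these three totals were uniform, the final shares would be uniform subject to (10), whatever the other draws were. Over all $i$, the fifteen totals are independent of each other and of the other draws. Hence (11) gives

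$$P_{(12345)^n}(x,\cdot)\ge\kappa^{15}\pi.$$

The random scan follows this word with probability $5^{-5n}$. This is a Doeblin minorization, which proves (2) and completes (a).

**Step 5: the finite example.** Keep only $\xi_1,\xi_2,a_1,s_1,c_1$. Take $\delta_1=1/(200r)$, $L=\delta_1^{-2}$ and $\beta_1=1/2$, and choose the other parameters by (8) and (9).

The word $(v_1\,5\,v_1\,4)^r$ belongs to $W_r$. It passes the bit back and forth $2r$ times, with total failure probability at most $14r\delta_1=0.07$. As before, the final distance exceeds $1/3$.

There are at most $8L^5$ values of $\omega$. Choose a prime $p$ between $8L^5$ and $16L^5$, and repeat Steps 3 and 4 with $\mathbb F=\mathbb Z/p\mathbb Z$. By the Gauss sum bound, the nontrivial Fourier coefficients of $\sigma$ have modulus at most $p^{-1/2}$. Fourier inversion gives

$$\sigma^{*6}\ge(1-1/p)\,\mathrm{Unif}(\mathbb F^2).$$

So (11), and hence (2), hold with absolute constants. Finally, $|\Omega|=p^{40}\le Cr^{400}$. ∎
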